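# Global convergence of modules of learning automata in the unimodal Goore game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Goore game, $N$ players receive a common random payoff that depends on how many of them choose the first of two actions. Thathachar and Arvind showed that, for the $L_{R-I}$ algorithm and its parallel version, the stable points of the limiting ODE are the pure Nash equilibria. This paper proves a global result for the algorithm itself. Let the mean payoff be strictly unimodal, let each player be a module of $n$ automata, and let the learning parameter $b$ be below a constant. From any interior starting point, the algorithm converges to an optimal profile except with probability exponentially small in $n/b$. For large $n/b$, it reaches any fixed accuracy in $O(b^{-1}\log(n/b))$ iterations. Neither order can be improved in general.

Under regularity conditions, the error bounds hold uniformly in $N$. In particular, suppose that the mean payoff is positive and $C^2$, that its only critical point is a nondegenerate interior peak with no near tie, and that the second moment is Lipschitz. Then, from the uniform start, the error probability tends to zero as $N\to\infty$ if and only if $bN^2/n\to0$.

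**Keywords:** Learning automata, Goore game, $\varepsilon$-optimality, rate of convergence, parallel learning algorithm.

## 1. Introduction

The Goore game of Tsetlin [1] asks a group of players to agree on a number without communicating. At each instant, every one of $N$ players chooses one of two actions. All of them then receive the same random payoff, whose unknown law depends on the number who chose the first action. The group has to settle on the number $l$ with the largest mean payoff. The game models the recruitment of identical units for a task. It is also a method for maximizing a noisy function on $[0,1]$ with resolution $1/N$.

The early work concerns finite state automata [1, 2]. Thathachar and Arvind [3] studied players who use the linear reward-inaction ($L_{R-I}$) algorithm with learning parameter $b$, either singly or in modules of $n$ automata. They proved weak convergence to an ODE and identified its stable points with the pure Nash equilibria. They also observed that $b$ must fall sharply as $N$ grows, and their simulations showed a speedup of about $n$ from the use of modules.

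Weak convergence covers only $O(1/b)$ iterations, and stability is a local property, so these results do not determine the limit of the algorithm. The simulations in [3] start with all action probabilities equal to $1/2$. The ODE then stays on the diagonal and, when $0<l<N$, approaches no pure equilibrium.

The general theory does not settle the matter either. The $\varepsilon$-optimality theorem for common payoff games [4] needs a unique pure equilibrium, whereas here there are $\binom Nl$. The results of [5] concern the ODE. Those of [6, 7] show that deterministic replicator-type dynamics avoid unstable points from almost every start. Nonconvergence to unstable points in [8] is proved for decreasing steps. The recent global rates for softmax players with a common reward [9] assume that the relevant region has no suboptimal stationary point, and the Goore game with $0<l<N$ has one on the diagonal. Error bounds for a constant step are known for a single automaton [10–12]. Step-size thresholds are known for related algorithms on monotone functions of the count [13], where the players need not break symmetry. I know of no earlier global convergence theorem for this algorithm in the Goore game with $0<l<N$.

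This paper proves two theorems for strictly unimodal games with an interior start and $b$ below a constant. Theorem 1 treats a fixed game. It bounds the error probability by $Ce^{-cn/b}$ and the time scale by $Cb^{-1}\log(n/b)$, and gives conditions under which both orders are attained. Theorem 2 assumes in addition that the game is regular, with a payoff gap of order $\gamma$ at the peak. For large $N$, it places the error probability between $ce^{-C\gamma n/b}$ and $Ce^{-c\gamma n/b}$, with constants independent of $N$.

Several ideas come from earlier work. Bounding absorption probabilities by exponential sub- and supermartingales goes back to [10, 11]. The mean payoff is the usual Lyapunov function [5], and logarithmic escape times from unstable points are familiar from [14]. The main steps here are a barrier that guards against all wrong profiles at once, and an escape estimate that is uniform in $N$.

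Section 2 fixes the model. Section 3 reduces the problem to finding a Lyapunov function. Sections 4 and 5 construct one for a fixed and for an increasing number of players. Section 6 treats smooth payoff functions, and Section 7 lists what remains open.

## 2. Problem formulation and algorithm

There are $N\ge2$ players. A play consists of a profile $a\in\{0,1\}^N$ and a payoff $\beta\in[0,1]$ whose law depends only on $K=\sum_i a_i$. Put
$$g_m=E[\beta\mid K=m],\qquad h_m=E[\beta^2\mid K=m],\qquad d_m=g_{m+1}-g_m .$$

The state at instant $k$ is $x(k)\in[0,1]^N$. Given the state, $n\ge1$ independent plays $(a^j,\beta^j)$ take place. In each play the actions are independent, with $\Pr\{a_i^j=1\}=x_i(k)$. The update is
$$x(k+1)=x(k)+\eta\sum_{j=1}^n\beta^j\,(a^j-x(k)),\qquad \eta=\frac bn,\quad 0<b\le\frac12. \tag{1}$$
This is Algorithm A1 of [3]. For $n=1$ it is the $L_{R-I}$ algorithm.

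**Assumption 1.** *There is $l\in\{0,\dots,N\}$ such that $d_m>0$ for $m<l$ and $d_m<0$ for $m\ge l$. Also, $x(0)\in(0,1)^N$.*

The first part is the unimodality assumption of [3]. Under Assumption 1 there always exist $\gamma>0$ and $R\ge2$ such that, for all $m$ and $i$,
$$\begin{gathered}\gamma\,|m-l+\tfrac12|\le|d_m|\le R\gamma\,|m-l+\tfrac12|,\\ N\le R\min(l+1,\,N-l+1),\qquad 1/R\le x_i(0)\le1-1/R .\end{gathered}\tag{2}$$
Fix such a pair and put $\lambda=\gamma/\eta=\gamma n/b$. Assumption 1 is in force throughout. The next assumption is used only from Section 5 onwards.

**Assumption 2.** *For all $m$, $\;g_m\ge1/R$, $\;|d_{m+1}-d_m|\le R\gamma$ and $|h_{m+1}-h_m|\le R/N$.*

A vertex of the cube is *optimal* if it has exactly $l$ ones. The optimal vertices are the pure Nash equilibria. Define
$$P_e=\Pr\{x(k)\text{ does not converge to an optimal vertex}\},$$
and let $P_e(k)$ be the probability that a given play at instant $k$ has $K\ne l$.

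**Remark 1.** Exchanging the two actions replaces $l$ by $N-l$ and preserves all the hypotheses.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $b$, $n$ or $k$.

## 3. Analysis

**Definitions**

For a state $x$, let $x'=x+\xi$ be the next state, and write $\Delta\phi=E[\phi(x')\mid x]-\phi(x)$. Let $K_i=K-a_i$ and $K_{ij}=K-a_i-a_j$. With expectations taken over one play at $x$, put
$$F=Eg_K,\qquad f_i=\frac{\partial F}{\partial x_i}=Ed_{K_i},\qquad \kappa_{ij}=E[d_{K_{ij}}-d_{K_{ij}+1}],$$
$$v_i=x_i(1-x_i),\qquad V=\sum_iv_i,\qquad V_i=V-v_i,\qquad \Gamma=\sum_iv_if_i^2,$$
$$D=\sum_ix_i-l,\qquad H=E(K-l)^2=V+D^2,\qquad \mu_i=D+\tfrac12-x_i .$$

From (1),
$$|\xi_i|\le b,\qquad x_i'\ge x_i/2,\qquad 1-x_i'\ge(1-x_i)/2, \tag{3}$$
$$E[\beta(a_i-x_i)]=v_if_i,\qquad E\xi_i=bv_if_i,\qquad E\xi_i^2\le bv_i(\eta+bf_i^2). \tag{4}$$
Since $f_i=Ed_{K_{ij}}-x_j\kappa_{ij}$, the difference $u=x_i-x_j$ satisfies
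$$f_i-f_j=\kappa_{ij}u,\qquad \Delta u=b\,[\,u(1-x_i-x_j)f_i+v_j(f_i-f_j)\,]. \tag{5}$$

### 3.1. *Properties of the drift*

Two facts about a sum of independent Bernoulli variables are needed. Its law is log-concave with no internal zeros, by Newton's inequalities. Each of its modes is the floor or the ceiling of its mean, by Darroch's theorem [15].

**Lemma 1.**

(a) *$\gamma H/2\le g_l-F\le R\gamma H/2$ and $\gamma N^2\le8$. Also, $|f_i|\le R\gamma\min(N,\,|\mu_i|+\sqrt{V_i})$.*

(b) *If $\mu_i\le0$, then $f_i\ge\gamma(|\mu_i|-R\sqrt{V_i})$. If $\mu_i\ge0$, the same bound holds for $-f_i$.*

(c) *If $|f_i|\le\gamma/4$, then $V_i\ge1/(64R^2)$, and $\kappa_{ij}\ge\gamma/4$ for every $j\ne i$.*

*Proof.* Let $Z=K_i-l+\frac12$. It has mean $\mu_i$ and variance $V_i$.

(a) Summing (2) gives $\gamma(m-l)^2/2\le g_l-g_m\le R\gamma(m-l)^2/2$. Take expectations for the first claim, and take $m$ with $|m-l|\ge N/2$ for the second. The third follows from $|f_i|\le R\gamma E|Z|$.

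(b) By (2), $f_i\ge\gamma EZ^--R\gamma EZ^+$. If $\mu_i\le0$, then $EZ^-\ge|\mu_i|$ and $EZ^+\le E|Z-\mu_i|\le\sqrt{V_i}$. The other case is symmetric.

(c) Since $|Z|\ge\frac12$, we have $\mu_i^2\ge\frac14-V_i$. If $V_i<1/(64R^2)$, then (b) gives $|f_i|>\gamma/4$. This proves the first claim.

For the second, let $q$ be the law of $K_{ij}$, let $\bar q$ be its mean, and put $A_r=Ed_{K_{ij}+r}$. By Remark 1 we may assume $\bar q\le l-1$. The two facts above then give $q_l\le q_{l-1}$. Put $\rho=q_l/(q_l+q_{l-1})\le\frac12$, with $\rho=0$ if $q_l=0$. By log-concavity, $s_m=(1-\rho)q_m-\rho q_{m-1}$ is nonnegative for $m<l$ and nonpositive for $m\ge l$. Hence
$$(1-\rho)A_0-\rho A_1=\sum_md_ms_m\ge\gamma\sum_m(l-\tfrac12-m)s_m=\gamma\left[(1-2\rho)(l-1-\bar q)+\tfrac12\right]\ge\frac\gamma2 .$$
So one of $A_0=f_i+x_j\kappa_{ij}$ and $-A_1=-f_i+(1-x_j)\kappa_{ij}$ is at least $\gamma/2$. In either case $\kappa_{ij}\ge\gamma/4$. ∎

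### 3.2. *A criterion for correct convergence*

**Proposition 1.** *Suppose that a function $W$ on the cube satisfies*
$$H/4\le W\le AH,\qquad \Delta W\le-\nu b\,(\gamma V+\Gamma/\gamma), \tag{6}$$
*where $0<\nu\le1$. There are $c,C$, depending only on $R$ and $A$, such that for $b\le c$ and $\lambda\ge C$,*
$$P_e\le C\nu^{-1}e^{-c\lambda},\qquad P_e(k)\le C\nu^{-1}e^{-c\lambda}+CN^2e^{-c\nu b\gamma k}.$$

*Proof.* Call a vertex *low* if it has fewer than $l$ ones. Steps 1–4 show that the state is unlikely ever to come near a low vertex. In these steps we may assume $l\ge1$.

*Step 1: the region where the drift can be unfavourable.* Let $M=(4R)^{2R}$ and
$$U(x)=\log_MEM^{K-l+1}=\sum_i\log_M(1+(M-1)x_i)-l+1 .$$
At $x(0)$ each summand is at least $1-1/(2R)$, so (2) gives $U(x(0))\ge\frac12$. Each summand is strongly concave and equals $x_i$ at $0$ and $1$. Therefore $U\ge D+1+cV$. We claim that
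$$\min_if_i<\gamma/4\quad\Longrightarrow\quad1+|D|+V\le CU. \tag{7}$$

By (2), $d_m\ge\gamma/2-R\gamma M^{m-l}$ for every $m$, so $f_i\ge\gamma/2-R\gamma M^{U-1}$. Thus $f_i<\gamma/4$ forces $U>\frac12$. By Lemma 1(b), it also forces $D\ge-1-R\sqrt V$. Then $cV-R\sqrt V\le U$ and $D\le U$, and (7) follows.

*Step 2: the barrier.* Put $\Lambda=\lambda/4$, $s=\Lambda/(2M)\ge1$ and $t=M^{-s}$. Define
$$\varphi(y)=1-\pi+\pi e^{-\Lambda y},\qquad \pi=\frac{1-t}{1-e^{-\Lambda}}\in(0,1),\qquad B(x)=t^{1-l}\prod_i\varphi(x_i).$$
The decreasing functions $\varphi$ and $\varphi_0(y)=(1+(M-1)y)^{-s}$ agree at $0$ and $1$. The ratio $\varphi_0'/\varphi'$ is increasing, because $\Lambda\ge(s+1)(M-1)$. So $\varphi_0-\varphi$ first rises and then falls, and $\varphi\le\varphi_0$ on $[0,1]$. Also, $\varphi(y)\ge\max(t,e^{-\Lambda y})$. Hence, for every low vertex $z$,
$$e^{-\Lambda\|x-z\|_1}\le B(x)\le M^{-sU(x)}. \tag{8}$$

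*Step 3: the drift of the barrier.* For a set $I$ of players, let $Y=-\eta\Lambda\beta\sum_{i\in I}(a_i-x_i)$. Then $|Y|\le\gamma N/4\le1$, so
$$Ee^Y\le1+EY+EY^2\le\exp\Big(\eta\Lambda\sum_{i\in I}v_i(\gamma/4-f_i)\Big).$$
The function $B$ is a nonnegative combination of the functions $\exp(-\Lambda\sum_{i\in I}x_i)$, and the $n$ plays are independent. Therefore
$$\Delta B\le B\,(e^y-1),\qquad y=b\Lambda\sum_iv_i(\gamma/4-f_i)^+ .$$

If $y>0$, then (7) applies. It gives $y\le2b\Lambda V\le\frac12sU\log M$ for small $b$. Together with Lemma 1(a), it also gives $y\le Cb\Lambda\gamma VU$. By (8) and $e^y-1\le ye^y$, we get $\Delta B\le Cb\gamma V\Lambda UM^{-sU/2}$. Since (7) implies $1+\sqrt H\le CU$, at every state
$$\Delta B\le Cb\gamma V\,e^{-c\lambda(1+\sqrt H)}. \tag{9}$$

*Step 4: summation over time.* For $j\ge1$, apply (6) from the first instant at which $H<j^2$. This gives
$$E\sum_kb\gamma V(x(k))\,\mathbf 1\{H(x(k))<j^2\}\le Aj^2/\nu .$$
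Split the states according to $j-1\le\sqrt H<j$. The right side of (9), summed over all instants, then has expectation at most
$$C\nu^{-1}\sum_{j\ge1}j^2e^{-c\lambda j}\le C\nu^{-1}e^{-c\lambda}.$$
Adding to $B(x(k))$ the conditional expectation of the remaining part of that sum produces a nonnegative supermartingale. By (8), $B(x(0))\le e^{-c\lambda}$.

The maximal inequality and (8) now bound the probability of ever coming within $\ell^1$-distance $\varepsilon$ of a low vertex by $Ce^{\Lambda\varepsilon}\nu^{-1}e^{-c\lambda}$. Fix $\varepsilon\le1$ as a sufficiently small constant. Let $\tau$ be the first instant at which the state is within $\varepsilon$ of a non-optimal vertex. By Remark 1,
$$\Pr\{\tau<\infty\}\le C\nu^{-1}e^{-c\lambda}.$$

*Step 5: convergence.* Before $\tau$ we have $H\le C(V+\Gamma/\gamma^2)$. Indeed, if $V\le\varepsilon/2$, the nearest vertex is within distance $2V\le\varepsilon$. It is therefore optimal, and $|D|\le2V$. If $V>\varepsilon/2$, choose $i$ with $f_i^2\le\Gamma/V$ and use $|D|\le\frac12+R\sqrt V+|f_i|/\gamma$, which follows from Lemma 1(b).

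So $\Delta W\le-c\nu b\gamma W$ before $\tau$, and
$$E[H(x(k));\,\tau>k]\le CN^2e^{-c\nu b\gamma k}.$$
The bound on $P_e(k)$ follows because $\Pr\{K\ne l\mid x\}\le H(x)$. Summing over $k$ shows that $H(x(k))\to0$ almost surely on $\{\tau=\infty\}$. The zeros of $H$ are the optimal vertices. Each coordinate moves by at most $\frac12$ in a step, so the state converges to one of them. ∎

## 4. A fixed number of players

In this section, constants may depend on the game and on $x(0)$.

### 4.1. *Equilibrium points of the ODE*

The ODE of [3] is $\dot x_i=v_if_i$, and its equilibrium points are the zeros of $\Gamma$. Let $z$ be a zero that is not a vertex. Every fractional coordinate of $z$ has $f_i=0$. By Lemma 1(c) and (5), there are at least two such coordinates, and they are all equal. On each face of the cube, their common value is a root of a nonzero polynomial. So there are finitely many such points $z$.

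For each $z$, choose two fractional coordinates $i,j$ and put $u=x_i-x_j$. By (5),
$$\Delta u=b\omega u,\qquad \omega=(1-x_i-x_j)f_i+v_j\kappa_{ij},$$
and $\omega(z)>0$. The variance $\sigma^2$ of $\beta(a_i-a_j-u)$ is at most $\frac12$. It is positive at $z$, because $a_i\ne a_j$ forces $0<K<N$ and hence $g_K>0$.

Choose $r>0$ so that the closed sup-norm balls of radius $4r$ about these points are disjoint and contain no vertex. Take $r$ small enough that $\omega\ge\omega_0>0$ and $\sigma^2\ge c$ on these balls.

### 4.2. *Escape from the mixed equilibria*

Let $\epsilon^2=\eta/\omega_0$ and $\chi(u)=\log(\epsilon^2+u^2)$. At a point of one of the balls, write $u'=\bar u+\zeta$ with $\bar u=(1+b\omega)u$. The variable $\zeta$ is a sum of $n$ independent centred terms bounded by $4\eta$. So $E\zeta^2=b\eta\sigma^2$ and $E|\zeta|^3\le C(b\eta)^{3/2}$.

Put $y=\bar u^2/(\epsilon^2+\bar u^2)$. For small $b$,
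$$\chi(\bar u)-\chi(u)\ge\frac{\bar u^2-u^2}{\epsilon^2+\bar u^2}\ge b\omega_0y,\qquad \frac{\chi''(\bar u)}2=\frac{(1-2y)(1-y)}{\epsilon^2},\qquad |\chi'''|\le\frac C{\epsilon^3}.$$
Taylor's formula at $\bar u$ gives
$$\Delta\chi(u)\ge b\omega_0\,[\,y+(1-2y)(1-y)\sigma^2\,]-Cb^{3/2}\ge cb. \tag{10}$$
The last step holds because the bracket is at least $3\sigma^2/8$ for $y\le\frac14$, and at least $3/16$ otherwise.

Let $\rho_z$ be a Lipschitz function with values in $[0,1]$, equal to $1$ within distance $2r$ of $z$ and to $0$ beyond $3r$. Define
$$\Phi=\sum_z\rho_z(x)\,\frac{\log2-\chi(u)}{\log(2/\epsilon^2)},\qquad \gamma W=g_l-F+\theta\Phi ,$$
where $u$ is the difference chosen for $z$, and $\theta>0$ is a small constant. Take $b$ so small that $b\le r$ and $\epsilon\le1$. Each fraction then lies in $[0,1]$. Since $H\ge c$ on the balls, Lemma 1(a) gives $H/4\le W\le CH$. By Taylor's formula and (4),
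$$\Delta F\ge b\Gamma/2-Cb\eta V. \tag{11}$$

**Case 1:** *$x$ is within distance $r$ of some $z$.* Here $\rho_z=1$ at both $x$ and $x'$. For small $b$, (10) and (11) give
$$\gamma\Delta W\le Cb\eta-\frac{c\theta b}{\log(1/\eta)}\le-\frac{c\theta b}{2\log(1/\eta)} .$$

**Case 2:** *all other $x$.* Here $\Gamma\ge cV$. This follows from Lemma 1(c) near the vertices, and from compactness elsewhere. Outside the balls, $\Delta\Phi=0$. Inside a ball, the fraction has negative drift by (10), and $\rho_z$ changes by at most $Cb$. So $\Delta\Phi\le CbV$. Choosing first $\theta$ and then $b$ small, we obtain $\Delta W\le-cbV$ from (11).

Since $\Gamma\le V\le N$, condition (6) holds with $\nu=c/\log(1/\eta)$. This leads to the first theorem.

**Theorem 1.** *Under Assumption 1 there are $c,C$, depending only on the game and on $x(0)$, such that the following hold for all $n\ge1$ and $b\le c$.*

(a) *For all $k$,*
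$$P_e\le Ce^{-cn/b},\qquad P_e(k)\le Ce^{-cn/b}+C\exp\Big(-\frac{cbk}{\log(n/b)}\Big).$$

(b) *If $g_m>0$ for some $m\ne l$, which is automatic for $N\ge3$, then $P_e\ge e^{-Cn/b}$.*

(c) *If $0<l<N$ and all $x_i(0)$ are equal, then $P_e(k)\ge c$ for $k\le\log(n/b)/(10b)$.*

*Proof.* Part (a) follows from Proposition 1. The factor $\log(1/\eta)$ is absorbed by reducing $c$.

(b) Take a vertex $z$ with $m$ ones. If every play equals $z$, no coordinate ever moves away from $z$, and convergence to an optimal vertex is impossible. Let $\tilde E$ refer to the process in which all plays are forced to equal $z$. Then $\tilde E\|x(k)-z\|_1\le N(1-bg_m)^k$ and $|x_i(k)-z_i|\le1-1/R$. By Jensen's inequality, the probability that every play equals $z$ is
$$\tilde E\prod_{k,i}(1-|x_i(k)-z_i|)^n\ge\exp\Big(-Cn\sum_k(1-bg_m)^k\Big)\ge e^{-Cn/b}.$$

(c) For any difference $u=x_i-x_j$, (5) gives $E[u'^2\mid x]\le(1+2b)^2u^2+b\eta$. Hence $Eu(k)^2\le\eta e^{5bk}\le\sqrt\eta$ in the stated range. At a state $x$, all players choose the same action with probability at least $2^{-N}-\sum_i|x_i-x_1|$. Therefore $P_e(k)\ge2^{-N}-N\eta^{1/4}\ge c$. ∎

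**Remark 2.** In the setting of (c), for small $\eta$, a sufficiently small fixed error is first reached after $\Theta(\log(1/\eta)/(n\eta))$ iterations. The bounds on $P_e$ depend only on $\eta$. So, at a given $\eta$, modules give a speedup of order exactly $n$ as long as $n\eta\le c$. This is the behaviour seen in the simulations of [3].

## 5. An increasing number of players

In this section, Assumption 2 holds, $b\le c$, and constants depend only on $R$. Sections 5.1 and 5.2 also take $\lambda\ge C$.

### 5.1. *Moment estimates*

**Lemma 2.** $\Delta F\ge b\Gamma/2-Cb\eta\gamma V^2/N$.

*Proof.* For a set $J$ of players, put $M_J=E[\beta^{|J|}\prod_{i\in J}(a_i-x_i)]$. Then
$$|M_{\{i\}}|=v_i|f_i|,\qquad |M_{\{i,j\}}|\le\frac{2R}Nv_iv_j,\qquad |M_J|\le\prod_{i\in J}2v_i .$$
The middle bound holds because $M_{\{i,j\}}$ is $v_iv_j$ times an expected second difference of $h$.

Write $\xi^I=\prod_{i\in I}\xi_i$, and expand it by assigning each factor to one of the $n$ plays. This gives
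$$\sum_I2^{|I|}|E\xi^I|\le\Big(1+\sum_{J\ne\emptyset}(2\eta)^{|J|}|M_J|\Big)^n\le e^{T_1+T_2},$$
where
$$T_1=2b\sum_iv_i|f_i|,\qquad T_2\le Cn\Big(\frac{\eta^2V^2}N+\eta^3V^3\Big)\le\frac{Cb\eta V^2}N .$$
Here we used $\eta V\le\gamma V\le2/N$. By Lemma 1(a), $T_1$ and $T_2$ are bounded by a constant. The sets with $|I|\le1$ contribute exactly $1+T_1$ to the sum on the left.

Since $F$ is multilinear, $F(x')=\sum_I\partial_IF(x)\,\xi^I$. For $|I|\ge2$, Assumption 2 gives $|\partial_IF|\le2^{|I|}R\gamma$. Hence
$$|\Delta F-b\Gamma|\le R\gamma\,(e^{T_1+T_2}-1-T_1)\le C\gamma(T_1^2+T_2).$$
Finally, $\gamma T_1^2\le4b^2\gamma V\Gamma\le4b^2\Gamma$. ∎

**Lemma 3.** *Let $i\ne j$.*

(a) *For $1\le r,s\le3$, $\;|E\xi_i^r\xi_j^s|\le Cbv_iv_j(\eta+f_i^2+f_j^2)$.*

(b) *If $X$ is $\xi_i$ or $\xi_i-\xi_j$, and $\rho^2\ge1/\lambda$, then $E\min(X^2,\rho^2)\ge cb\eta v_i$.*

*Proof.* (a) Assign the $r+s$ factors to plays. The assignments to distinct plays contribute at most $bv_iv_j|f_if_j|$ in total. There are at most $Cn^{r+s-1}$ other assignments, and each contributes at most $4\eta^{r+s}v_iv_j$.

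(b) Let $Y$ be $a_i-x_i$ or $(a_i-x_i)-(a_j-x_j)$, respectively. Then $\operatorname{Cov}(\beta Y,Y)\ge EY^2/R$, so $\operatorname{Var}(\beta Y)\ge v_i/R^2$ by the Cauchy–Schwarz inequality. Thus $\sigma^2=\operatorname{Var}X$ lies between $b\eta v_i/R^2$ and $b\eta$.

Let $Z$ be the difference of two independent copies of $X$. It is a sum of $n$ independent centred terms bounded by $4\eta$, so $EZ^4\le12\sigma^4+32\eta^2\sigma^2\le44b\eta\sigma^2$. Consequently,
$$4E\min(X^2,\rho^2)\ge E\min(Z^2,\rho^2)\ge EZ^2-EZ^4/\rho^2\ge(2-44b\gamma)\sigma^2\ge\sigma^2 .\qquad∎$$

### 5.2. *A Lyapunov function uniform in $N$*

The negative term in Lemma 2 arises because the common payoff correlates the players' steps. We offset it by two corrections to $F$, one for coordinates near $0$ or $1$ and one for the other coordinates. Let $L\ge1$ be a constant to be chosen, and put
$$\epsilon=L/\sqrt\lambda,\qquad \delta=L^3/\sqrt\lambda\le1 .$$
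The constants in (12)–(14) do not depend on $L$.

*Coordinates near the boundary.* Let
$$\psi(y)=\log\frac{(y+\delta)(1-y+\delta)}{\delta(1+\delta)},\qquad w_i=\min(x_i,1-x_i)+\delta .$$
The function $\psi$ is concave, with $0\le\psi(x_i)\le v_i/\delta$ and $|\psi'(x_i)|\le1/w_i$. Within distance $\delta$ of $x_i$ we have $-\psi''\ge1/(4w_i^2)$. Therefore
$$\psi(x_i')\le\psi(x_i)+\psi'(x_i)\xi_i-\frac{\min(\xi_i^2,\delta^2)}{8w_i^2}.$$
By (4), Lemma 3(b) and the arithmetic-geometric mean inequality,
$$\eta\,\Delta\psi(x_i)\le bv_i\,(Cf_i^2-c\eta^2/w_i^2). \tag{12}$$

*Pairs of coordinates.* For $i\ne j$, put $u=x_i-x_j$, $P=v_iv_j$ and $S=|f_i|+|f_j|$. Define
$$\phi_{ij}=P\chi(u),\qquad\text{where now }\ \chi(u)=\sqrt{\epsilon^2+u^2}-\epsilon .$$
The function $\chi$ is convex and $0\le\chi(u)\le|u|$. Its derivative $\dot\chi(u)$ has the sign of $u$ and modulus at most $1$. We have
$$|u|\le4S/\gamma,\qquad \dot\chi(u)(f_i-f_j)\ge-4S^2/\gamma .$$
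Both inequalities are immediate if $|f_i|>\gamma/4$. Otherwise they follow from Lemma 1(c) and (5).

Let $\mathcal R=\chi(u')-\chi(u)-\dot\chi(u)(u'-u)\ge0$. The increment of $\phi_{ij}$ is
$$(P'-P)\chi(u)+\dot\chi(u)(P'-P)(u'-u)+P\dot\chi(u)(u'-u)+P'\mathcal R .$$
Since $v_i'-v_i=(1-2x_i)\xi_i-\xi_i^2$, (4) and Lemma 3(a) give
$$|E(P'-P)|\le CbP(S+\eta),\qquad |E(P'-P)(u'-u)|\le CbP(S^2+\eta).$$
These bounds handle the first two terms, and (5) handles the third. Together, the three have expectation at least $-CbP(\eta+S^2/\gamma)$.

The fourth term is nonnegative. If $|u|\le\epsilon$, then $\mathcal R\ge\min((u'-u)^2,\epsilon^2)/(24\epsilon)$, and $P'\ge P/16$ by (3). If also $v_i\ge\delta$, Lemma 3(b) gives $EP'\mathcal R\ge cbP\eta L^2$. If instead $|u|>\epsilon$, then $16S^2/\gamma\ge\eta L^2$, so the same gain may be inserted by enlarging the coefficient of $S^2$. In all cases,
$$\gamma\Delta\phi_{ij}\ge bv_iv_j\left(cL^2\eta\gamma\,\mathbf 1\{v_i\ge\delta\}-C\eta\gamma-CS^2\right). \tag{13}$$

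*The combined function.* For a small constant $\theta\le1$, independent of $L$, define
$$\gamma W=g_l-F+\theta\Big(\eta\sum_i\psi(x_i)-\frac\gamma N\sum_{i\ne j}\phi_{ij}\Big).$$
The two terms in the bracket are at most $\gamma V$ and $\gamma V/4$, respectively. So $H/4\le W\le RH$ by Lemma 1(a).

Note that $\sum_{i\ne j}v_iv_j(|f_i|+|f_j|)^2\le N\Gamma$. For small $\theta$, Lemma 2, (12) and (13) therefore give
$$-\gamma\Delta W\ge b\sum_iv_i(G_i-Q), \tag{14}$$
where
$$G_i=\frac{f_i^2}4+\frac{c\eta^2}{w_i^2}+cL^2\eta\gamma\frac{V_i}N\mathbf 1\{v_i\ge\delta\},\qquad Q=C\eta\gamma\frac VN .$$
We show that $G_i\ge4Q$ for a set of players who carry at least half of $V$.

**Case 1:** *the players with $v_i\ge\delta$ carry at least half of $V$.* Take such a player. If $|f_i|>\gamma/4$, then $G_i\ge\lambda\eta\gamma/64\ge4Q$ for large $\lambda$. Otherwise Lemma 1(c) gives $V\le V_i+\frac14\le(1+16R^2)V_i$. Then $G_i\ge4Q$ once $L$ is a large enough constant. This fixes $L$.

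**Case 2:** *the players with $v_i<\delta$ carry more than half of $V$.* Now $V\le2N\delta$, so $Q\le C\eta\gamma\delta$. Each of these players has $w_i\le3\delta$, so $G_i\ge c\eta\gamma L^{-6}$. This is at least $4Q$ for large $\lambda$, since $\delta=L^3/\sqrt\lambda$.

In both cases $\sum_iv_iG_i\ge2QV$. As $w_i\le2$, (14) yields
$$-\gamma\Delta W\ge\frac b2\sum_iv_iG_i\ge cb\,(\Gamma+\eta^2V).$$
Thus (6) holds with $A=R$ and $\nu=c/\lambda^2$.

### 5.3. *A lower bound on the error*

**Lemma 4.** *If $N\ge C$, then $P_e\ge ce^{-C\lambda}$ for every $\lambda>0$.*

*Proof.* Put $\Lambda=48+12R^3\lambda$ and $t=\eta\Lambda=48\eta+12R^3\gamma$. By Lemma 1(a), $t$ is as small as we wish when $b\le c$ and $N\ge C$.

Fix an optimal vertex $z$. Put $r_i=|x_i-z_i|$, $r=\sum_ir_i$ and $y_i=|a_i-z_i|-r_i$. Each play changes $r_i$ by $\eta\beta y_i$. We show that
$$\Psi=\sum_i(e^{\Lambda r_i}-1)\,e^{-3\Lambda(r-r_i)}$$
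has $\Delta\Psi\ge0$ when $r\le\frac32$.

Let $I$ be a set of players, let $j\notin I$, and put $Y=-3t\sum_{i\in I}y_i$. Then $Y\le1$, $EY^2\le16t^2$, and $Y$ is independent of $y_j$. Also, $|f_j|\le R\gamma(r+\frac12)\le2R\gamma$. Use $|\beta e^{\beta Y}-\beta-\beta^2Y|\le Y^2$ and $e^{\beta Y}\ge1-|Y|$, together with Assumption 2. This gives
$$|E\beta e^{\beta Y}y_j|\le v_j\Big(2R\gamma+\frac{4Rt}N+32t^2\Big),\qquad E\beta^2e^{\beta Y}y_j^2\ge v_j(R^{-2}-4t).$$
We have $e^w-1\ge w+w^2/3$ for $|w|\le1$, and $2R\gamma\le t/(6R^2)$. So, for $s\in\{t,-3t\}$, small $t$ and large $N$,
$$Ee^{\beta(Y+sy_j)}-Ee^{\beta Y}\ge|s|\,tv_j\Big(\frac1{6R^2}-\frac{4R}N-34t\Big)\ge0 .$$

Fix $i$ and put $Y_i=-3t\sum_{j\ne i}y_j$. Adding one coordinate at a time shows that $M_0=Ee^{\beta Y_i}$ and $M_1=Ee^{\beta(Y_i+ty_i)}$ satisfy $1\le M_0\le M_1$. After one iteration, the $i$th term of $\Psi$ has expectation $(e^{\Lambda r_i}M_1^n-M_0^n)e^{-3\Lambda(r-r_i)}$. Hence $\Delta\Psi\ge0$.

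To converge correctly, the state must come within $\ell^1$-distance $\frac18$ of some optimal vertex $z$. It starts at distance at least $N/R\ge1$. By (3), at the first such instant $\frac1{16}\le r\le\frac18$, so
$$\Psi\ge\Lambda re^{-3\Lambda r}\ge3e^{-3\Lambda/8}.$$
Run the process from this instant, and stop it if $r$ exceeds $\frac32$. The stopped $\Psi$ is a submartingale bounded by $\frac32e^\Lambda$. If it stops, then $\Psi\le re^{\Lambda-3\Lambda(r-1)}\le\frac32e^{-\Lambda/2}$. If it never stops and the state converges to an optimal vertex, that vertex is $z$ and $\Psi\to0$.

The conditional probability $p$ of error therefore satisfies
$$3e^{-3\Lambda/8}\le\tfrac32e^{-\Lambda/2}+\tfrac32e^\Lambda p .$$
So $p\ge e^{-2\Lambda}$, and hence $P_e\ge e^{-2\Lambda}$. ∎

Proposition 1, Section 5.2 and Lemma 4 together prove the second theorem. The factor $\lambda^2$ is absorbed by reducing $c$, and the upper bounds are trivial for bounded $\lambda$.

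**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\gamma$ and $R$ as in (2), and put $\lambda=\gamma n/b$. There are $c,C$, depending only on $R$, such that for all $N\ge2$, $n\ge1$, $b\le c$ and $k\ge0$,*
$$P_e\le Ce^{-c\lambda},\qquad P_e(k)\le Ce^{-c\lambda}+CN^2\exp\Big(-\frac{c\gamma^2nk}{\lambda^3}\Big).$$
*If also $N\ge C$, then $P_e\ge ce^{-C\lambda}$.*

## 6. Smooth payoff functions

Let $g_m=g(m/N)$ and $h_m=h(m/N)$, where $g$ is positive and $C^2$ on $[0,1]$, and $h$ is Lipschitz. Suppose that there is $p^*\in(0,1)$ with $g''(p^*)<0$ and $g'(p)(p^*-p)>0$ for all $p\ne p^*$ in $[0,1]$. Take $x_i(0)=\frac12$. To exclude near ties, fix $\rho>0$ and consider only those $N$ for which $Np^*$ is at distance at least $\rho$ from $\mathbb Z+\frac12$.

Let $l$ be the integer nearest to $Np^*$. Uniformly in $m$,
$$d_m=\frac1N\,g'\Big(\frac{m+1/2}N\Big)+o(N^{-2}),\qquad 2\rho\le\frac{Np^*-m-1/2}{l-m-1/2}\le2 .$$
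The function $g'(p)/(p^*-p)$ lies between two positive constants, and $|d_{m+1}-d_m|\le CN^{-2}$. So, for large $N$, the hypotheses of Theorem 2 hold with $\gamma=cN^{-2}$ and with $R$ independent of $N$. This gives the following result.

**Corollary.** *In this setting there are $c,C$, depending only on $g$, $h$ and $\rho$, such that the following hold for $b\le c$.*

(a) *As $N\to\infty$, with $b$ and $n$ depending on $N$ in any way, $P_e\to0$ if and only if $bN^2/n\to0$.*

(b) *Let $N\ge C$, $0<\varepsilon\le\frac12$ and $b/n=c/(N^2\log(1/\varepsilon))$. Then $P_e\le\varepsilon$, and $P_e(k)\le\varepsilon$ once the number of plays satisfies*
$$nk\ge CN^4\log^3(1/\varepsilon)\log(N/\varepsilon).$$

**Remark 3.** The unimodal example of [3] has $g(p)=0.9\exp(-100(p-0.3)^2)$ and $h=g^2+\min(g,1-g)^2/3$. It is covered for all large $N\not\equiv5\pmod{10}$. For the remaining $N$, the peak is an exact tie.

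**Remark 4.** At a fixed error level, the number of plays is optimal up to a factor $O(\log N)$ over the class of games in Theorem 2 with $\gamma=1/(3N^2)$ and $R=15$. To see this, take $N\ge4$, $l=\lfloor N/2\rfloor$ and binary payoffs with $g_m=\frac12-(m-l)^2/(2N^2)$. Form a second game by raising $g_{l+1}$ by $N^{-2}$. Both games belong to the class, and their optima differ. Whatever profile is played, the Kullback–Leibler divergence between the two payoff laws is $O(N^{-4})$. By the chain rule and Pinsker's inequality, even a centralized procedure needs at least $cN^4$ plays to find the optimum with probability $\frac34$ in both games.

## 7. Conclusions

For strictly unimodal Goore games and small $b$, the local stability result of [3] has been strengthened to global convergence of the algorithm from any interior start, with an exponentially small error probability. For a symmetric start and $0<l<N$, the order of the convergence time has been determined, and modules give a linear speedup. For the smooth payoffs of Section 6, reliable convergence to the exact optimum is equivalent to $b/n=o(N^{-2})$.

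The constants have not been optimized, and the exact error exponent remains open. Multimodal payoffs and the game with several groups of players are not covered, since Lemma 1 and the barrier both use the single sign change of $d_m$.
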